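# Altruism without Refusal: the Exact Condition for Sustaining Unconditional Cooperation by Partner Choice Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who always cooperates and cannot turn anyone away seems defenseless. We show that a society of such agents can be in equilibrium against every strategy, and we determine exactly when. We use the address book game studied by Chavalarias (2005), in an infinite stationary population. Each agent visits one partner per period and knows only its own meetings. Partner choice fails with probability $e$, and actions are misexecuted with probability $\varepsilon<1/2$. Suppose that cooperators earn $R_\varepsilon>0$ per meeting and that a defection against them earns $T_\varepsilon$. If $2R_\varepsilon>(1+e)T_\varepsilon$, universal unconditional cooperation is an exact equilibrium for all long enough lifetimes. Otherwise it is an equilibrium for no lifetime. The characterization extends to any finite two-move game and any pure behavior that gives the second mover a positive payoff. In large finite populations of long-lived agents, a simple rule of fading gratitude yields an approximate equilibrium up to the same threshold.

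## *Introduction*

Most explanations of cooperation explain a conditional behavior: agents cooperate, but stand ready to retaliate or to exclude. Altruism, meaning cooperation with everybody whatever they have done, is harder to account for. When refusal is impossible, anyone who has found an altruist can come back and exploit it forever.

Chavalarias (2005), building on a model of Ahn et al. (2003), argued that altruists can survive even then, because they are chosen more often as partners. His study compares three fixed types, and closes by asking how errors on actions combine with errors on partners. Two questions thus remain. Can altruism without refusal withstand arbitrary strategies? If so, at which error levels? This paper answers both for stationary populations with long lifetimes.

## 1. Partner choice and the problem of altruism

### 1.1 Ways of disciplining a defector

One strand of the literature disciplines defectors by defecting against them, which in large populations usually relies on information about their conduct toward third parties (Kandori 1992; Heller & Mohlin 2018; Clark et al. 2020).

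A second strand lets agents refuse or leave a partner (Ashlock et al. 1996; Ghosh & Ray 1996; Fujiwara-Greve & Okuno-Fujiwara 2009; Graser et al. 2025). The closest equilibrium result we know is that of Immorlica, Lucier & Rogers (2010). Their cooperators are rewarded by accumulating links, but they can cut a link with a defector.

A third strand studies given rules of partner selection through learning models or simulations (Skyrms & Pemantle 2000; Campennì & Schino 2014; Evers et al. 2015; Russell et al. 2026). The use of future interactions as a reward is also familiar from favor trading (Möbius 2001) and from relational contracts with transfers (Andrews & Barron 2016).

### 1.2 From three types to all strategies

Our agents have no retaliation within the game, no refusal, no reputation and no money. They only decide whom to visit. We keep the interaction structure of Chavalarias, add action errors and remove all restrictions on strategies. His altruists then cease to be in equilibrium (Proposition 2). Altruists who also remember their visitors can be in equilibrium, up to a threshold that no partner-choice rule can pass (Theorem 1). To our knowledge, both the existence of this equilibrium and its threshold are new.

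The proofs borrow several ideas. We adapt the continuation-value methods of Fudenberg & Levine (1994) and Fudenberg, Levine & Maskin (1994). Indifference is used to deliver rewards as in Ely & Välimäki (2002). Meeting prescribed allocation probabilities with a scarce resource is a reduced-form problem (Border 1991; Alaei 2014), which we handle by an exponential drift argument in the manner of Hajek (1982). All the steps are proved below.

## 2. The model: visits that cannot be refused

### 2.1 The game and the strategies

---

**Box 1: Meetings and norms**

In a meeting, the *visitor* plays $a$. The *host* sees $a$ and answers $b$. Each has a finite set of at least two actions, and the payoffs are $u_1(a,b)$ and $u_2(a,b)$. With probability $\varepsilon\in[0,1/2)$, independently, an intended action is replaced by a uniformly drawn other action. Both agents see the realized actions.

A *norm* is an action $a^*$ together with an answer $b^*(a)$ to every $a$. With expectations taken when both agents intend to follow it, put

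$$U_i=E\,u_i(a,b),\qquad U_2^-=E\min\{u_2(a,b),\,u_2(a,b^*(a))\}.$$

Thus $U_2^-$ is the host's payoff without the windfalls of its own errors. Let $\bar u_1(a)=E[u_1\mid a]$. The *temptations* are

$$g_1=\max_a\bar u_1(a)-\bar u_1(a^*),\qquad g_2(a)=\max_b u_2(a,b)-u_2(a,b^*(a)),\qquad g_2=E\,g_2(a).$$

In a prisoner's dilemma, *altruism* is the norm $a^*=C$, $b^*\equiv C$.

---

Two agents who have met, in either role, are *acquaintances*. A period has three steps.

1. Each agent designates an acquaintance or asks for a stranger. With probability $e\in[0,1)$ it is sent to a stranger regardless. It learns whom it is visiting and makes its first move.
2. Each agent answers all its visitors, one after another. Visitors see the answers at the end of the period.
3. Each agent survives with probability $\theta\in(0,1)$. Deaths are observed by acquaintances, and the dead are replaced by newborns who know nobody.

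A *strategy* is any rule, possibly random, that chooses partners and intended actions from all that the agent has seen. If $\pi_n$ is its total payoff at age $n$, its *fitness* is $(1-\theta)\sum_{n\ge0}\theta^nE\pi_n$. All *rates* are averages over ages with these weights. A mixture of strategies in the population amounts to one strategy that randomizes at birth.

### 2.2 Stationary populations

Except in Section 3.3, the population is infinite, so that different acquaintances of an agent behave independently. We formalize this as follows.

The *history* $H$ of a pair lists their visits to each other and the realized actions, period by period, since their first meeting. We write $\bar H$ for the same history seen from the other side.

An *environment* is a pair $(\sigma,\varphi)$. An agent who faces it receives a Poisson($\sigma$) number of strangers in each period. An acquaintance with whom it has history $H$ visits it with probability $\varphi(\bar H)$, independently of the others. All its partners follow the norm.

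**Definition.** A strategy *sustains* the norm if it intends the norm's actions whatever has happened, and if, in some environment $(\sigma,\varphi)$:

- **(E1)** it visits strangers at rate $\sigma$;
- **(E2)** given that its history with a living acquaintance is $H$, it visits that acquaintance with probability $\varphi(H)$;
- **(E3)** no strategy has a higher fitness.

In (E2), one acquaintance is singled out and its moves in $H$ are imposed, so $\varphi$ also describes the reaction to a deviant. The condition applies to every $H$ that the agent's own strategy does not rule out.

The norm is sustained *strictly* if, for some $\kappa'>0$, every strategy that intends to break it at rate $\nu$ loses at least $\kappa'\nu$ in fitness.

## 3. Analytical study of the model

### 3.1 The exact threshold

We assume throughout that being visited is worthwhile, that is $U_2>0$. Define

$$e^*=\frac{U_2-(1-\varepsilon)g_1}{U_2+(1-\varepsilon)g_2}.\tag{Eq. 1}$$

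**Theorem 1:** For any finite game, any norm with $U_2>0$, and any $\varepsilon<1/2$ and $e<1$, the following are equivalent in the infinite stationary population:

- (a) the norm can be sustained for some $\theta<1$;
- (b) it can be sustained strictly for every $\theta<1$ close enough to 1;
- (c) $e<e^*$ and $U_2^->0$.

Moreover, sustaining the norm at a given $\theta$ requires $\theta(1-e)\ge1-e^*$.

The proof occupies Parts I and II of the appendix. •

**Corollary:** In a prisoner's dilemma with payoffs $T>R>P>S$, let

$$T_\varepsilon=(1-\varepsilon)T+\varepsilon P,\qquad R_\varepsilon=(1-\varepsilon)^2R+\varepsilon(1-\varepsilon)(T+S)+\varepsilon^2P,$$

and suppose $R_\varepsilon>0$. Altruism can be sustained for long enough lifetimes if and only if

$$2R_\varepsilon>(1+e)\,T_\varepsilon.\tag{Eq. 2}$$

**Proof:** Here $U_2=R_\varepsilon$ and $g_1=g_2=g$, with $(1-\varepsilon)g=T_\varepsilon-R_\varepsilon$. Hence $e^*=2R_\varepsilon/T_\varepsilon-1$. If $e<e^*$, then $U_2>(1-\varepsilon)g$, so $U_2^-=U_2-\varepsilon g>0$. •

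| Game $(T,R,P,S)$ | Norm | $e^*$ |
|---|---|---|
| $(1,r,p,0)$, $\varepsilon=0$ | altruism | $2r-1$ |
| $(1,r,p,0)$, $\varepsilon=0$ | open with $C$, copy the visitor | $r$ |
| $(1,1-p,p,0)$ | altruism | $1-\dfrac{2(1-\varepsilon)p}{1-\varepsilon+\varepsilon p}$ |
| donation game | altruism | $1-2\,\text{cost}/\text{benefit}$ |

*Table 1: some thresholds. The first three rows use the matrices of Chavalarias (2005).*

The threshold is a budget constraint. For a small $\kappa>0$, put $K_1=g_1+\kappa$ and $K_2(a)=g_2(a)+\kappa$. Credit the visitor and the host with the *bonuses*

$$c_1=K_1\mathbf 1\{a=a^*\},\qquad c_2=K_2(a)\mathbf 1\{b=b^*(a)\}.$$

Under the norm their means are $m_i=(1-\varepsilon)(g_i+\kappa)$. Set

$$v=U_1+m_1,\qquad w=U_2+m_2,\qquad \sigma=1-\frac{m_1+m_2}{w},\qquad \kappa'=(1-2\varepsilon)\kappa.\tag{Eq. 3}$$

Then $v+\sigma w=U_1+U_2$, and $\sigma\to e^*$ as $\kappa\to0$. A meeting creates a mean debt $m_1+m_2$. The only means of payment is a visit, worth $w$ to its host. A share $1-\sigma$ of visits must therefore go to creditors, while at most $1-e$ can be directed.

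The difficulty is to pay exactly, after every history. An agent has a single visit per period and an unbounded number of creditors, and these can draw inferences about its other debts from its silence.

### 3.2 Visits must be returned

A *return visit* goes from the host of a pair's first meeting to the visitor of that meeting.

**Proposition 2:** If a norm with $U_2>0$ is sustained, the share $\psi$ of return visits satisfies

$$\psi\ge\frac{(1-2\varepsilon)g_1}{(1-2\varepsilon)g_1+U_2}.$$

**Proof:** A deviant runs the resident strategy, keeping the relations opened by others and privately simulating those it would have opened itself. It makes the prescribed return visits. In place of every other visit, it goes to a stranger and intends an action maximizing $\bar u_1$. As a host it follows the norm.

It gains at least $(1-2\varepsilon)g_1$ on a share $1-\psi$ of its visits. It loses at most the return visits that a resident receives. These are worth $U_2$ each and arrive at rate $\psi$ (Lemma 1). So (E3) gives $\psi U_2\ge(1-\psi)(1-2\varepsilon)g_1$. •

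For altruism in the game $(1,r,p,0)$ without action errors, this reads $\psi\ge1-r$. The address books of Chavalarias list only an agent's past hosts, so $\psi=0$ in an infinite population. Whatever the parameters, a population of his altruists is beaten by a fourth type that cooperates as a host and defects as a visitor.

### 3.3 Finite populations: a rule of fading gratitude

Consider now $N\ge2$ positions, each refilled when its holder dies. Being sent to a stranger means being sent to a uniformly drawn other agent. Fix $h\in(0,1)$.

Agent $i$ keeps a *gratitude* $G_{ij}$ toward each $j$, equal to zero at the start and after the death of either. After each period,

$$G_{ij}\leftarrow(1-h)\,G_{ij}+\frac hw\times(\text{bonuses earned by $j$ in its meetings with $i$}).$$

With $L_i=\sum_jG_{ij}$, agent $i$ designates $j$ with probability $G_{ij}/\max(L_i,1-e)$, and otherwise asks for a stranger. This is a reinforcement rule of the kind studied by Skyrms & Pemantle (2000).

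**Proposition 3:** Suppose $U_2>0$ and $e<e^*$, and take $\kappa>0$ such that $\sigma>e$. Let $N-1$ positions follow the norm and the gratitude rule. The last position earns $U_1+U_2$ per period if it does the same. Under any strategy, the long-run average of its expected payoff plus $\kappa'$ times its expected number of intended violations is at most

$$U_1+U_2+O\!\left(\sqrt h+\frac{1-\theta}{h}+\frac1N\right).$$

The constant depends only on the game, the norm, $\varepsilon$ and $\kappa$.

See Part III of the appendix. •

With $h=(1-\theta)^{2/3}$, no deviation gains more than $O((1-\theta)^{1/3}+1/N)$.

## 4. Conclusions

### *4.1 Two kinds of errors*

Errors on partners use up the means of reward, and beyond $e^*$ no amount of memory or longevity compensates for them. Errors on actions lower realized cooperation, but need not shrink the region where altruism is sustainable. In the donation game, the condition is benefit/cost $>2/(1-e)$ for every $\varepsilon<1/2$. In the game $(1,1-p,p,0)$, the threshold even increases with $\varepsilon$.

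### *4.2 Popularity in both roles*

The popularity mechanism proposed by Chavalarias withstands arbitrary strategies once good conduct attracts visits in both roles. Proposition 2 turns this into a testable lower bound on the reciprocity of the activity network.

### *4.3 Limits and perspectives*

Our results concern equilibrium against individual deviations. We prove nothing about emergence from universal defection, and we give no explicit sufficient lifetime. Defection is strictly penalized, but agents are indifferent among the partners they may choose, so the partner rule is exposed to neutral drift.

Cliques are also a threat. In the game $(1,r,p,0)$ with $\varepsilon=0<e$, two agents who designate each other, cooperate together and exploit all others earn at least $2(1-e)r+2e>2r$ per period while both live. How altruism fares against such coalitions under selection remains open.

# Mathematical Appendix

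## I. Proof of Theorem 1: (a) implies (c)

Let a strategy sustain the norm in an environment $(\sigma,\varphi)$.

***Lemma 1:*** This strategy receives visits at rate 1, so its fitness is $U_1+U_2$. It receives return visits at the rate at which it makes them.

**Proof:** Let $\mathcal N(H)$ be the mean number of acquaintances with history $H$ at the start of a period. If $H$ is a single period with actions $(a,b)$, then $\mathcal N(H)=\theta^2\sigma\Pr(a,b)$ in either role, by (E1).

By (E2), adding a period multiplies $\mathcal N(H)$ by four factors: $\theta^2$; $\varphi(H)$ or $1-\varphi(H)$; $\varphi(\bar H)$ or $1-\varphi(\bar H)$; and the probability of the actions. The same factors multiply $\mathcal N(\bar H)$. Hence $\mathcal N(H)=\mathcal N(\bar H)$.

Visits made at history $H$ have rate $\mathcal N(H)\varphi(H)$, and visits received at $\bar H$ have the same rate $\mathcal N(\bar H)\varphi(H)$. Sum over all $H$, or over those in which the agent was the first host. ●

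Let $\mathcal V(\mathcal S)$ be the best expected remaining payoff of an agent who starts a period with the set $\mathcal S$ of acquaintances and their histories. It is $O(1+|\mathcal S|)$, and $E|\mathcal S|\le2n$ at age $n$. By (E3), the strategy attains the best value at every history of positive probability.

When an action is to be chosen, let $Q(a)$ be the best value given that $a$ is realized. Let $\varepsilon'\le\varepsilon$ be the probability of each particular error. Intending $a$ instead of $a'$ changes the value by

$$(1-\varepsilon-\varepsilon')\,\big(Q(a)-Q(a')\big).\tag{Eq. 4}$$

So the norm's action maximizes $Q$ at every decision reached with positive probability.

**The condition $e<e^*$.** Consider a modified process. The agent follows the strategy, but each of its actions that escapes error is replaced by one maximizing its immediate payoff, $\bar u_1$ or $u_2(a,\cdot)$.

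This process has fitness at most $U_1+U_2$. If $\varepsilon=0$, it is a feasible deviation. If $\varepsilon>0$, each finite history it produces has positive probability under the original strategy, so no replacement increases $Q$. By induction, the expectation of $\sum_{j<n}\theta^j\pi_j+\theta^n\mathcal V(\mathcal S_n)$ is at most $\mathcal V(\emptyset)$, and we let $n\to\infty$.

The modified process earns $U_1+(1-\varepsilon)g_1$ per visit made and $U_2+(1-\varepsilon)g_2>0$ per visit received. Therefore

$$U_1+U_2\ge U_1+(1-\varepsilon)g_1+\sigma\,\big(U_2+(1-\varepsilon)g_2\big),$$

which is $\sigma\le e^*$. Newborns must visit strangers, so $\sigma\ge1-\theta+\theta e>e$. This gives $e<e^*$ and $\theta(1-e)\ge1-e^*$.

**The condition $U_2^->0$.** We may assume $\varepsilon>0$, since otherwise $U_2^-=U_2$. For $j\in\mathcal S$, let $\mu(\mathcal S,j)=\mathcal V(\mathcal S)-\mathcal V(\mathcal S\setminus j)$. It is nonnegative, because extra visitors are worth $U_2>0$. It is bounded, because an agent without $j$ can simulate $j$ and visit strangers in its place, losing only the payoffs of $j$'s visits. Let $\bar\mu$ be its supremum over states of positive probability.

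Performing this simulation for one period gives

$$\mu(\mathcal S,j)\le E\big[\mathbf 1\{j\text{ visits}\}\,u_2+\theta\mu'\big],$$

where $\mu'$ is the next value of $\mu$, or zero if $j$ dies.

When $j$ visits and plays $a$, we have $Q(b)=u_2(a,b)+\theta E[\mu'\mid b]$, up to a term independent of $b$. This expression is largest at $b^*(a)$. It is thus at most $\min\{u_2(a,b),u_2(a,b^*(a))\}+\theta\bar\mu$. Averaging gives

$$\bar\mu\le\max(U_2^-,0)+\theta\bar\mu .$$

If $U_2^-\le0$, then $\bar\mu=0$, so $b^*(a)$ maximizes $u_2(a,\cdot)$ for every $a$. But then $U_2^-=U_2>0$, a contradiction. ●

## II. Proof of Theorem 1: (c) implies (b)

Use Eq. 3, with $\kappa>0$ so small that $\sigma>e$ and $\varepsilon\kappa<U_2^-$. We first define $\varphi$ through an account that both members of a pair can compute. We then identify the optimal strategies, and build one that satisfies (E1) and (E2).

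### *The account of a pair*

Let

$$f=\big(u_2(a,b)-u_2(a,b^*(a))\big)_++\kappa\,\mathbf 1\{b\ne b^*(a)\}.$$

Its mean is $\bar f=U_2-U_2^-+\varepsilon\kappa<U_2$. So both $m_1+m_2$ and $m_2+\bar f$ are less than $w$. Choose $d<w$, $t_0\in(0,1)$ and $\gamma>0$ with

$$m_1+m_2\le d-\gamma,\qquad t_0K_1+m_2+\bar f\le d-\gamma.$$

Put $\zeta=c_2-(1-\varepsilon)K_2(a)$. For $t\in[0,1]$, define

$$(\Delta_1,\Delta_2)=\begin{cases}\big(c_1,\ \ m_2-d+\bar f-f\big)&\text{if }t\le t_0,\\[2pt] \big(c_1-\zeta/t,\ \ m_2-d+\zeta-t(c_1-m_1)\big)&\text{if }t>t_0.\end{cases}$$

Three properties follow directly.

- **(P1)** Under the norm, $E[\Delta_1\mid a]=c_1$ and $E\Delta_2=m_2-d$.
- **(P2)** The norm's action maximizes $\bar u_1+c_1$ by a margin of at least $\kappa$. For each $a$, the same holds for $u_2+c_2$ and for $u_2+\Delta_2$.
- **(P3)** For every outcome, $t\Delta_1+\Delta_2\le-\gamma$.

Let $M$ bound all the $c_i$ and $|\Delta_i|$. We shall take $\Lambda$ large, then $h$ small, then $\theta$ close to 1. Write $\iota=\theta^{-2}-1$, and assume always $wh\le1/2$ and $\iota\le(w-d)h/4$.

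Each member of a pair holds a *credit*. The two credits $x,y$ start as the bonuses of the first meeting. Let $q_x$ and $q_y$ be the probabilities with which their holders are to be visited by the other member. Primes denote values one period later.

*Low states: $\max(x,y)\le\Lambda$.* Set $q_x=hx$ and $q_y=hy$. Then $x'$ is $(1+\iota-wh)x$ plus the bonuses its holder earns in the pair's meetings of the period. The same rule gives $y'$.

*High states: $y\ge x$ and $y>\Lambda$.* Call the holder of $y$ the *creditor* and the other member the *debtor*. In a tie, the pair's first visitor is the creditor. Set $q_y=hy$, $q_x=0$, $t=x/y$, and

$$\tilde x=(1+\iota)x,\qquad\tilde y=(1+\iota)y-(w-d)q_y.$$

- If there is no meeting, the new credits are $(\tilde x,\tilde y)$.
- If only the debtor visits, they are $(\tilde x+\Delta_1,\tilde y+\Delta_2)$.
- If the creditor visits, both credits are erased and replaced by the bonuses of the period.

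The credits are functions of the pair's history, so the probabilities $q$ define $\varphi$.

***Lemma 2:*** For $\Lambda$ large and $h$ small, credits stay in $[0,\bar\Lambda]$ after every history, where $\bar\Lambda=2(\Lambda+2M)$.

**Proof:** We show that credits are nonnegative and that $x^2+y^2\le\bar\Lambda^2$. After a first meeting, a low state or an erasure, both credits lie in $[0,\Lambda+2M]$.

Consider a high state, with $\Lambda\ge2M/t_0$. Then $\tilde y\ge y/2\ge M$. Also, either $\Delta_1=c_1\ge0$ or $x>t_0\Lambda\ge M$. So credits remain nonnegative.

With $\tau=(w-d)h$ and $x\le y$,

$$\tilde x^2+\tilde y^2-x^2-y^2\le y^2\big[(1+\tau/4)^2+(1-3\tau/4)^2-2\big]\le0.$$

Both $|\tilde x-x|$ and $|\tilde y-y|$ are at most $why$. By (P3), a visit by the debtor adds at most $-2\gamma y+4whMy+2M^2$ to the sum of squares. This is nonpositive if $h\le\gamma/(4wM)$ and $\Lambda\ge2M^2/\gamma$. ●

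### *Optimal strategies*

***Lemma 3:*** In the environment $(\sigma,\varphi)$, a strategy that intends violations at rate $\nu$ has fitness at most $U_1+U_2-\kappa'\nu$. A strategy that follows the norm, and never visits as the creditor of a high state, has fitness exactly $U_1+U_2$.

**Proof:** Take a living acquaintance with whom the agent holds credit $x$, whether larger or smaller than the other credit. Condition on whom the agent visits. We claim that the agent's new credit plus its payoffs with this acquaintance has expectation at most

$$(1+\iota)x+v\,\mathbf 1\{\text{it visits this acquaintance}\}-\kappa'E[\text{intended violations toward it}],$$

with equality under the behavior described.

By (P2) and the computation in Eq. 4, each intended violation costs at least $\kappa'$. Without violations, (P1) gives the following values.

- In a low state, the deduction $wq_x$ cancels the expected value $wq_x$ of hosting. A visit by the agent is worth $v$.
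- A debtor is not visited, and its own visit is worth $v$.
- For a creditor who does not visit, the deduction $(w-d)q_x$ cancels the expected value $(w-d)q_x$ of hosting.
- A creditor who visits obtains $wq_x+v\le(1+\iota)x+v$.

This proves the claim. Meetings with strangers likewise yield $v$ to a visitor and $w$ to a host, less at least $\kappa'$ per intended violation.

Let $X_n$ be the agent's total credit at the end of age $n$, before deaths, with $X_{-1}=0$. Let $\nu_n$ count its intended violations at that age. Each acquaintance survives with probability $\theta$, and $\theta(1+\iota)=1/\theta$. Hence

$$E[\pi_n+X_n]\le\theta^{-1}EX_{n-1}+v+\sigma w-\kappa'E\nu_n.$$

Multiply by $(1-\theta)\theta^n$ and sum. The credits telescope, since $0\le EX_n\le2\bar\Lambda(n+1)$. Finally, $v+\sigma w=U_1+U_2$. ●

### *Keeping every promise with one visit per period*

From now on, $x$ is the agent's credit and $y$ that of an acquaintance. Put $\beta=(\sigma-e)/3$. The agent is *available* if the sum of the $q_y$ over its living acquaintances is at most $1-\sigma+2\beta=1-e-\beta$. Let $\eta\in(0,\beta/2]$ satisfy $m_1+m_2\le(1-\eta)d$.

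**The strategy.** The agent always follows the norm. If it is unavailable, it asks for a stranger. If it is available at age $n$, it designates an acquaintance with history $H$ with probability

$$\frac{q_y}{(1-e)\max\{\alpha_n(H),\,1-\eta\}},\tag{Eq. 5}$$

and otherwise asks for a stranger. These probabilities sum to at most 1, and the agent visits a stranger with probability at least $\beta/2$.

Here $\alpha_n(H)$ is the probability of being available at age $n$, given history $H$ with a singled-out acquaintance. In computing it, we impose that acquaintance's moves, the pair's realized actions, and any visit by the agent made when $q_y=0$. We condition on the agent's other decisions to visit it or not. If it first came as a visitor, it came in addition to a Poisson($\sigma$) number of strangers, which is the law of the other points seen from a point of a Poisson sample. Only behavior before age $n$ is involved, so the definition is a recursion on $n$.

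***Lemma 4:*** The constants can be chosen so that, for all $\theta$ close enough to 1, $\alpha_n(H)\ge1-\eta$ for every $n$ and $H$.

**Proof:** *Step 1: one relation.* Take an acquaintance other than the singled-out one, and put $z=x+y$. It visits the agent with probability $q_x$. Independently, the agent visits it with probability $\omega q_y$, where $0\le\omega\le1/(1-\eta)\le2$. The bounds in Steps 1 and 2 hold for any such factors $\omega$. No erasure occurs in these relations.

In a low state, $Ez'-z\le(\iota-wh+dh)z$. In a high state, $Ez'-z\le\iota z-(w-d)hz/2$, because $E[\Delta_1+\Delta_2]<0$. In both cases,

$$Ez'-z\le-(w-d)hz/4.$$

Without a meeting, $z$ moves by at most $whz$. Meetings occur with probability at most $2hz$ and move it by at most $4M$ more. Taking $2h\bar\Lambda\le1$, we get

$$|z'-z|\le w+4M,\qquad E(z'-z)^2\le(2w^2+64M^2)hz.$$

Fix an integer $k\ge12w/(w-d)$. Taylor's formula gives

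$$E(z')^k-z^k\le-3whz^k+k^2(z+w+4M)^{k-2}(2w^2+64M^2)hz\le-2whz^k+M_1hz,\tag{Eq. 6}$$

where $M_1$ does not depend on $\Lambda$, $\eta$, $h$ or $\theta$.

Now choose, in this order:

- $\rho>0$ with $3\rho(2+\chi)\le(w-d)\chi/2$ for all $\chi\ge\beta$;
- $\delta>0$ with $\delta M_1\le\rho/2$ and $\delta(2M)^k\le\rho$;
- $\Lambda$ large enough for Lemma 2 and for $w\delta\Lambda^{k-1}\ge w+2M$.

We shall also require $\iota\le\rho h/2$. Put $F_1=x+\delta z^k$ and $F_2=y+\delta z^k$. Then

$$\begin{aligned}EF_1'&\le(1-wh)F_1+m_1\omega q_y+m_2q_x+\rho hz,\\ EF_2'&\le(1-wh)F_2+m_2\omega q_y+m_1q_x+\rho hz.\end{aligned}\tag{Eq. 7}$$

In a low state, this follows from the update rule and Eq. 6. In a high state, each credit grows on average by at most $\iota z+2Mhz$. Since $z>\Lambda$, Eq. 6 then gives

$$EF_i'-(1-wh)F_i\le\rho hz+hz\,(w+2M-w\delta z^{k-1})\le\rho hz.$$

*Step 2: all relations.* Let $Z_i$ be the sum of $F_i$ over these acquaintances. Put $W=\max(Z_1,Z_2)$ and $\chi=hW-(1-\sigma)$.

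A new acquaintance contributes a bonus plus at most $\rho$, and deaths only lower $Z_i$. The agent makes one visit, while $\sum q_x\le hW$ and $\sum z\le2W$. Summing Eq. 7, with $\{i,j\}=\{1,2\}$ and $m_1+m_2=w(1-\sigma)$, we obtain

$$\begin{aligned}EZ_i'-Z_i&\le-whZ_i+m_i+m_j(\sigma+hW)+2\rho(1+hW)\\&=wh(W-Z_i)-(w-m_j)\chi+2\rho(1+hW).\end{aligned}$$

This bound holds for $Z_i'$ computed before deaths. Given the partner the agent visits, that quantity is a constant plus independent terms:

- at most one for that partner;
- one for each other acquaintance, nonzero with probability at most $q_x$;
- a Poisson($\sigma$) number for the strangers.

All these terms are bounded independently of $\eta$, $h$ and $\theta$. Use $\exp(u)\le1+u+u^2$ for $|u|\le1$. For small $s>0$, the conditional value of $\log E\exp(sZ_i')$ then exceeds $s$ times the conditional mean by $O(s^2(1+hW))$. Changing the partner moves this mean by a bounded amount, so averaging over the partner adds $O(s^2)$. We can thus fix $s>0$, independent of $\eta$, $h$ and $\theta$, such that

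$$\log E\exp\big(s(Z_i'-Z_i)\big)\le s\big[wh(W-Z_i)-(w-m_j)\chi+3\rho(1+hW)\big].\tag{Eq. 8}$$

Let $\Psi=\exp(sZ_1)+\exp(sZ_2)$ and $\lambda=\exp(-s(w-d)\beta/4)<1$.

If $\chi\ge\beta$, the bracket in Eq. 8 is at most $wh(W-Z_i)-(w-d)\beta/2$. For $\xi\ge0$ and $wh\le1/2$, we have $\exp(-(1-wh)\xi)\le\exp(-\xi)+wh$. Taking $\xi=s|Z_1-Z_2|$ gives $E\Psi'\le\lambda^2(1+wh)\Psi$, which is at most $\lambda\Psi$ for small $h$.

If $\chi<\beta$, then $hW<1-\sigma+\beta<1$ and $\chi\ge-1$. Eq. 8 gives $E\exp(sZ_i')\le\exp(s(W+w+6\rho))$.

In every state, therefore,

$$E\Psi'\le\lambda\Psi+\Gamma,\qquad\Gamma=2\exp\!\Big(s(w+6\rho)+\frac{s(1-\sigma+\beta)}{h}\Big).\tag{Eq. 9}$$

*Step 3: conditioning on the history.* Fix $\eta$ small enough that also $\lambda/(1-\eta)<1$, and take $h\bar\Lambda\le\eta$. We argue by induction on $n$. At each earlier age after the first meeting, Eq. 5 and the induction hypothesis make the agent visit the singled-out acquaintance with conditional probability exactly $q_y$.

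Let $\Psi_j$ be the expectation of $\Psi$ at age $j$, given the part of $H$ that precedes this age. Each period is of one of four kinds.

- Nothing is conditioned on. Eq. 9 applies directly.
- We condition on the absence of a visit. This event has probability at least $1-\eta$, so the bound from Eq. 9 is divided by at most this factor.
- We condition on a visit. The law of the current state is reweighted by at most $1/(1-\eta)$, and Eq. 9 then applies with all $\omega=0$.
- We condition on the agent opening the relation by visiting a stranger. The same reasoning applies, with a reweighting of at most $2/\beta$.

Hence $\Psi_{j+1}\le(\lambda\Psi_j+\Gamma)/(1-\eta)$, except for at most one step in which the factor is $2/\beta$. Since $\Psi_0=2\le\Gamma$, we get $\Psi_n\le M_2\Gamma$, with $M_2$ independent of $h$, $\theta$, $n$ and $H$.

An unavailable agent has $hZ_2+h\bar\Lambda>1-\sigma+2\beta$. By Markov's inequality,

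$$1-\alpha_n(H)\le2M_2\exp\big(s(w+6\rho+\bar\Lambda)-s\beta/h\big).$$

This is at most $\eta$ for small $h$, which closes the induction. Once $h$ is fixed, the two conditions on $\iota$ hold for all $\theta$ close enough to 1. ●

### *End of the proof*

By Lemma 4 and Eq. 5, the agent visits an acquaintance with probability exactly $q_y$, given their history and its own age. This is (E2). It never visits as the creditor of a high state, so Lemma 3 gives (E3) and strictness.

It remains to check (E1). The agent follows the norm and has fitness $U_1+U_2$, so it receives visits at rate 1. Given the history, the credit of an acquaintance satisfies, in low and high states alike,

$$Ey'=(1+\iota)y-wq_y+m_2q_y+m_1q_x.$$

Sum over acquaintances, add the new ones, and telescope as in Lemma 3. This gives

$$w\times(\text{rate of visits to acquaintances})=m_2\times(\text{rate of visits made})+m_1\times(\text{rate of visits received}).$$

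The right side is $m_1+m_2=w(1-\sigma)$, so strangers are visited at rate $\sigma$. This proves (b), and (b) obviously implies (a). ●

## III. Proof of Proposition 3

If all positions conform, each earns $U_1+U_2$ by symmetry. Otherwise, call the $N-1$ conforming positions *residents*. Write $\langle\cdot\rangle$ for the expectation averaged over time and, where relevant, over residents. We omit terms that vanish as the horizon grows. Let $\mathrm{err}$ denote any term of order $\sqrt h+(1-\theta)/h+1/N$.

Define the moving average $\mathcal Af(n)=\sum_{j<n}h(1-h)^{n-1-j}f(j)$. It satisfies $\langle(\mathcal Af)_+\rangle\le\langle f_+\rangle$.

Resident $i$ makes a directed visit to $j$ with probability at most $G_{ij}$, and a random visit with probability $1-\min(L_i,1-e)$. Let $\sigma_n$ be the average of the latter over residents in period $n$.

*The deviant.* It receives random visits at rate $\langle\sigma_n\rangle$. Let $J$ be its rate of directed visits received, and $B$ its mean bonus per period. The update rule gives $wJ\le B$. Also $B\le m_1+m_2(1+J)$, so $J\le(m_1+m_2)/U_2$. Meetings with the deviant thus have rate $O(1/N)$ per resident.

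Counting bonuses, it gets at most $v$ per visit made and $w$ per visit received, less $\kappa'$ per intended violation. Hence

$$\text{payoff}+\kappa'\nu\le v+w\big(\langle\sigma_n\rangle+J\big)-B\le v+w\langle\sigma_n\rangle.$$

It suffices to prove $\langle(\sigma_n-\sigma)_+\rangle\le\mathrm{err}$.

*The residents.* Let $V_i$ be the expected number of visits that $i$ receives from residents, given the past. Then $\langle1-V_i\rangle=O(1/N)$. Setting $\Omega=\langle(V_i-1)_+\rangle$, we get $\langle(1-V_i)_+\rangle\le\Omega+O(1/N)$.

In meetings between residents, the bonuses earned by $i$ have conditional mean at most $m_1+m_2V_i$. Those granted by $i$ have conditional mean $m_2+m_1V_i$, up to a term of average size $O(1/N)$. Residents choose independently, so both conditional variances are $O(1+V_i)$. By orthogonality of martingale differences, the fluctuations contribute $O(\sqrt h)$ in mean absolute value to the moving averages.

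A bonus granted $j$ periods ago has been erased by a death with probability at most $2j(1-\theta)$. Deaths therefore remove $O((1-\theta)/h)$ on average.

Let $X_i$ be the total gratitude of residents toward $i$. Since $m_1+m_2=w(1-\sigma)$, these estimates give

$$\big\langle(X_i-(1-\sigma))_+\big\rangle\le\frac{m_2}{w}\,\Omega+\mathrm{err},\qquad\big\langle(1-\sigma-L_i)_+\big\rangle\le\frac{m_1}{w}\,\Omega+\mathrm{err}.$$

As $\sigma>e$, we have $1-\min(L_i,1-e)\le\sigma+(1-\sigma-L_i)_+$. Therefore

$$\langle(\sigma_n-\sigma)_+\rangle\le\frac{m_1}{w}\,\Omega+\mathrm{err}.$$

Finally, $V_i\le\sigma_n+X_i$, so $\Omega\le(1-\sigma)\Omega+\mathrm{err}$. Thus $\Omega\le\mathrm{err}/\sigma$, and the required bound follows. ●

## References

- Ahn, T.K., et al. (2003), as cited in Chavalarias (2005).
- Alaei, S. (2014). Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43.
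- Andrews, I., Barron, D. (2016). The allocation of future business. *Amer. Econ. Rev.* 106.
- Ashlock, D., Smucker, M., Stanley, E.A., Tesfatsion, L. (1996). Preferential partner selection in an evolutionary study of prisoner's dilemma. *BioSystems* 37.
- Border, K. (1991). Implementation of reduced form auctions. *Econometrica* 59.
- Campennì, M., Schino, G. (2014). Partner choice promotes cooperation. *J. Theor. Biol.* 344.
- Chavalarias, D. (2005). Modeling endogenous social networks: the example of emergence and stability of cooperation without refusal. arXiv preprint; hal-00016077.
- Clark, D., Fudenberg, D., Wolitzky, A. (2020). Indirect reciprocity with simple records. *PNAS* 117.
- Ely, J., Välimäki, J. (2002). A robust folk theorem for the prisoner's dilemma. *J. Econ. Theory* 102.
- Evers, E., de Vries, H., Spruijt, B., Sterck, E. (2015). Emotional bookkeeping and high partner selectivity are necessary for the emergence of partner-specific reciprocal affiliation in an agent-based model of primate groups. *PLoS ONE* 10.
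- Fudenberg, D., Levine, D. (1994). Efficiency and observability with long-run and short-run players. *J. Econ. Theory* 62.
- Fudenberg, D., Levine, D., Maskin, E. (1994). The folk theorem with imperfect public information. *Econometrica* 62.
- Fujiwara-Greve, T., Okuno-Fujiwara, M. (2009). Voluntarily separable repeated prisoner's dilemma. *Rev. Econ. Stud.* 76.
- Ghosh, P., Ray, D. (1996). Cooperation in community interaction without information flows. *Rev. Econ. Stud.* 63.
- Graser, C., Fujiwara-Greve, T., García, J., van Veelen, M. (2025). Repeated games with partner choice. *PLoS Comput. Biol.* 21.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.
- Heller, Y., Mohlin, E. (2018). Observations on cooperation. *Rev. Econ. Stud.* 85.
- Immorlica, N., Lucier, B., Rogers, B. (2010). Cooperation in anonymous dynamic social networks. *ACM Conference on Electronic Commerce*.
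- Kandori, M. (1992). Social norms and community enforcement. *Rev. Econ. Stud.* 59.
- Möbius, M. (2001). Trading favors. Working paper.
- Russell, B., Leung, C., Turrini, P. (2026). The dynamics of policy gradient in social dilemmas with partner selection. arXiv:2605.18185.
- Skyrms, B., Pemantle, R. (2000). A dynamic model of social network formation. *PNAS* 97.
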